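\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Randomly shifted Hermite coefficients are rarely small:\\ a short proof with the sharp exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difficulty of learning a Gaussian single-index model by gradient methods depends on the low-order Hermite coefficients of its link function. The main theorem of Cornacchia, Mikulincer and Mossel (2025) says that, after a random shift, the first coefficient is unlikely to be small, uniformly over a class of Lipschitz links. Their proof uses Gaussian isoperimetry, analytic continuation and a theorem of Nazarov, Sodin and Volberg. In this work, we give a short proof by Lagrange interpolation, which removes their non-linearity assumption and has explicit constants. We also correct the rate. The probability that the coefficient lies in $[-\lambda,\lambda]$ was stated to be at most $\exp(-c\log(1/\lambda)^{2/3})$. An explicit example shows that this is false, and that the exponent $1/2$ given by our proof is the best possible. Under the additional growth condition on which the original argument relies, the same proof gives $2/3$.
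\end{abstract}

\section{Introduction}
In the \emph{single-index model}, a learner observes inputs $x_i\in\bR^d$ with labels $y_i=f(\langle w^*,x_i\rangle)+\zeta_i$, and looks for the unit vector $w^*$. For standard Gaussian inputs, the number of samples used by online stochastic gradient descent is governed by the \emph{information-exponent}, the least $k\ge1$ for which the $k$-th Hermite coefficient of $f$ is non-zero~(\cite{BGJ}). The easiest case is $k=1$.

Cornacchia, Mikulincer and Mossel~\cite{CMM} observed that giving the inputs a random mean moves the problem into this case. Their learning guarantees for the model rest on a small-ball estimate for the first Hermite coefficient of the shifted link. This estimate is Theorem~1 of~\cite{CMM}, and its quantitative form is Theorem~6 there.\footnote{Statement numbers refer to the arXiv version of~\cite{CMM}.} Here we derive the estimate from an elementary principle:
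\begin{center}
\emph{A function with one large value and a controlled $n$-th derivative\\ cannot be tiny at $n$ well-separated points.}
\end{center}

\subsection{Summary of contributions}

\paragraph{A short proof.} We prove the uniform small-ball estimate for every normalized Lipschitz link (Theorems~\ref{thm:informal} and~\ref{thm:main}). The whole proof is in Appendices~\ref{app:weak} and~\ref{app:general}. It stays on the real line, and uses only textbook identities for Hermite polynomials and Lagrange's formula. No anti-concentration inequality and no result of~\cite{CMM} is invoked.

\paragraph{The correct rate.} Our bound is $\exp(-c\log(1/\lambda)^{1/2})$, while~\cite[Theorem 6]{CMM} is stated with the exponent $2/3$. We do not prove that statement, because it is false: one fixed link, satisfying all of its hypotheses, rules out every exponent above $1/2$ (Theorem~\ref{thm:sharp}). The discrepancy comes from a growth bound in~\cite[Lemma 6]{CMM} which does not hold in general. For every link that does satisfy this growth bound, our argument gives $2/3$ (Proposition~\ref{prop:type}).

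\subsection{Related work}

\paragraph{Randomly biased inputs.} The closest work is~\cite{CMM}, which contains the only earlier argument for the estimate that we know of. It bounds a variance from below through a non-linearity assumption, and uses Gaussian isoperimetry to obtain a sizable set of good shifts. It then continues the coefficient to the complex plane, rescales it to a disk, and applies the sublevel set theorem of~\cite{NSV}. We keep its outline of a weak estimate, a local estimate on a long interval, and a Gaussian tail bound outside the interval. In our version the weak estimate is needed at just one point, and the local estimate takes a few lines. For Boolean inputs, the effect of a random bias was exploited earlier in~\cite{KT}.

\paragraph{Sublevel sets and interpolation.} Bounding a sublevel set by interpolating at separated points inside it is a classical idea; see~\cite{CCW} for sublevel set estimates and~\cite{Yom} for Remez-type inequalities for smooth functions. Our Lemma~\ref{lem:interp} is a cruder variant of the inequality in~\cite[Lemma A.1]{Mar}, with the same method of proof. The use of Jensen's inequality in Lemma~\ref{lem:point} is a form of the log-convexity argument for backward uniqueness of the heat flow~(\cite{AN}). The counterexample uses the classical inversion formula for the Weierstrass transform~(\cite{HW}). None of these tools is new. Our contribution is to show that they suffice for this problem and determine its exponent.

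\section{Main results for Gaussian single-index models}
\subsection{The first Hermite coefficient of a shifted function}
Throughout, $Z$, $Z'$ and $\mu$ are independent standard Gaussian variables, $\varphi$ is their density, and $H_k=(-1)^k\varphi^{(k)}/(\sqrt{k!}\,\varphi)$ are the orthonormal Hermite polynomials. Drawing the inputs from $\cN(\alpha,\mathrm{I}_d)$, where $\alpha\sim\cN(0,\mathrm{I}_d)$, translates the link by $\mu=\langle w^*,\alpha\rangle$. The first Hermite coefficient of the translate $f(x+\cdot)$ of a Lipschitz link is
\begin{equation}\label{eq:F}
F_1(x):=\E[f(x+Z)Z]=\E[f'(x+Z)],
\end{equation}
where the second equality is integration by parts.

\begin{theorem}[informal]\label{thm:informal}
Let $f$ be normalized and $L$-Lipschitz. For every $\lambda>0$ below a threshold determined by $L$,
$$\pr\left(|F_1(\mu)|>\lambda\right)>1-c_\lambda,$$
where $c_\lambda\in(0,1)$ is a function of $\lambda$ alone and tends to $0$ with $\lambda$.
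\end{theorem}

This is~\cite[Theorem 1]{CMM} with one hypothesis removed; Section~\ref{sec:smallball} gives the precise form. The restriction to small $\lambda$ also appears in the formal statement in~\cite{CMM}, and the threshold has to depend on $L$. Indeed, the normalized link $A\sin(\omega x)$ has $F_1(x)=A\omega e^{-\omega^2/2}\cos(\omega x)$, which tends to $0$ uniformly as $\omega\to\infty$.

\subsection{Algorithmic implications}
The proofs of the learning guarantees~\cite[Theorems 2 and 3]{CMM} use the small-ball estimate only in the qualitative form of Theorem~\ref{thm:informal}. They are therefore unaffected by the change of exponent, and we do not revisit them. Linear sample complexity can also be seen directly, with the classical first-moment estimator~(\cite{Bri}).

\begin{corollary}\label{cor:learn}
Let $f$ satisfy Assumption~\ref{ass:f} below, and let $\alpha\sim\cN(0,\mathrm{I}_d)$. Given $\alpha$, let $x_1,\dots,x_m$ be independent with law $\cN(\alpha,\mathrm{I}_d)$. Let the $\zeta_i$ be i.i.d., centered, of variance $\sigma^2$, and independent of everything else. Put $v=\frac1m\sum_{i}y_i(x_i-\alpha)$. For $p,\tau\in(0,1)$ and $m\ge C(L,\sigma,p)\,d/\tau$,
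$$\pr\left(\langle v,w^*\rangle^2>(1-\tau)\|v\|^2\right)\ge1-p.$$
\end{corollary}
The proof is in Appendix~\ref{app:learn}.

\section{Small-ball estimates for Hermite coefficients}\label{sec:smallball}
We need only two conditions on the link.

\begin{assumption}\label{ass:f}
The function $f:\bR\to\bR$ satisfies:
\begin{enumerate}
\item \textbf{Normalization.} $\E[f(Z)]=0$ and $\E[f(Z)^2]=1$.
\item \textbf{Regularity.} $f$ has Lipschitz constant at most $L$, where $L\ge1$.
\end{enumerate}
\end{assumption}

In~\cite{CMM} there is a third condition, \emph{non-linearity}: for some $\varepsilon,\delta>0$ and $x_*\in[-1,1]$,
\begin{equation}\label{eq:nonlinear}
\left|\int_{x_*-s}^{x_*+s}f''(t)\,dt\right|>\varepsilon\qquad\text{for all }s\in(\delta/2,\delta).
\end{equation}
Under the three conditions, \cite[Theorem 6]{CMM} asserts that for some $c=c(\varepsilon,\delta,L)>0$ and all sufficiently small $\lambda$,
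\begin{equation}\label{eq:claimed}
\pr\left(|F_1(\mu)|\le\lambda\right)\le\exp\left(-c\log(1/\lambda)^{2/3}\right).
\end{equation}
Our main result is the corrected form of this assertion.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:f}. Whenever $\log(1/\lambda)\ge(150L^2)^2$,
$$\pr\left(|F_1(\mu)|\le\lambda\right)<\exp\left(-\tfrac1{40}\log(1/\lambda)^{1/2}\right).$$
\end{theorem}

Theorem~\ref{thm:informal} follows by taking $c_\lambda$ to be the right-hand side. Smaller shifts are covered too: for $\eta\in(0,1)$ the density of $\cN(0,\eta)$ is at most $\eta^{-1/2}\varphi$, so the bound holds for that law with an extra factor $\eta^{-1/2}$. Apart from the constant $\frac1{40}$, the rate cannot be improved.

\begin{theorem}\label{thm:sharp}
There are a smooth function $f$, satisfying Assumption~\ref{ass:f} and~\eqref{eq:nonlinear}, and a sequence $\lambda_j\downarrow0$, such that
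$$\pr\left(|F_1(\mu)|\le\lambda_j\right)\ge\exp\left(-42\log(1/\lambda_j)^{1/2}\right).$$
In particular, \eqref{eq:claimed} fails even if both $c$ and the range of $\lambda$ may depend on $f$.
\end{theorem}

Let us locate the source of the difference. Lemma~6 of~\cite{CMM} states that the entire extension of $F_1$ is bounded by $\sqrt{|z|+1}\,e^{|z|}$. This expression is obtained there as the value of
$$\Big(\sum_{k\ge0}\frac{k+1}{k!}|z|^{2k}\Big)^{1/2},\qquad\text{which in fact equals}\qquad\sqrt{|z|^2+1}\;e^{|z|^2/2}.$$
Exponential growth is thus an additional hypothesis on $f$. When it holds, our proof yields~\eqref{eq:claimed} after a change of parameters.

\begin{proposition}\label{prop:type}
Let $f$ satisfy Assumption~\ref{ass:f}, and suppose that $F_1$ extends to an entire function with $|F_1(z)|\le Be^{b|z|}$ for some $B,b>0$. Then~\eqref{eq:claimed} holds with $c=c(b)>0$ for all $\lambda\le\lambda_0(L,B,b)$.
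\end{proposition}

All three results are proved in Appendix~\ref{app:smallball}.

\section{Conclusion}
The small-ball estimate for the shifted Hermite coefficient follows from a derivative bound, one large value and Lagrange's formula, and this argument reaches the optimal exponent $1/2$. We have not tried to find the best constant in the exponential, or the best dependence of the threshold on $L$.

\appendix

\section{Proofs for Section~\ref{sec:smallball}}\label{app:smallball}
We use the tail bound $\pr(|\mu|>R)\le e^{-R^2/2}$ and two standard facts about the orthonormal basis $(H_k)$, with expansions understood in Gaussian $L^2$.
\begin{itemize}
\item If $u=\sum_{k\ge0}a_kH_k$ is Lipschitz, then $u'=\sum_{k\ge1}\sqrt k\,a_kH_{k-1}$.
\item If $X,Y$ are jointly Gaussian and standard, with correlation $\rho$, then $\E[H_k(X)\mid Y]=\rho^kH_k(Y)$.
\end{itemize}
In all three lemmas, $f$ satisfies Assumption~\ref{ass:f}.

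\subsection{Weak estimates}\label{app:weak}

\paragraph{Bounding the derivatives.} By~\eqref{eq:F}, $F_1$ is a Gaussian average of a bounded function.

\begin{lemma}\label{lem:deriv}
For all $n\ge0$ and $x\in\bR$, we have $|F_1^{(n)}(x)|\le L\sqrt{n!}$.
\end{lemma}
\begin{proof}
Differentiating $F_1(x)=\int f'(y)\varphi(y-x)\,dy$ gives $F_1^{(n)}(x)=\sqrt{n!}\,\E[f'(x+Z)H_n(Z)]$. Now use $|f'|\le L$ and $\E|H_n(Z)|\le1$.
\end{proof}

\paragraph{Finding one large value.} A Lipschitz function keeps much of its variance in low degrees, and Gaussian averaging damps low degrees only by a bounded factor.

\begin{lemma}\label{lem:point}
There is $x_0\in[-3L,3L]$ with $|F_1(x_0)|\ge e^{-2L^2}$.
\end{lemma}
\begin{proof}
Expand $u(x):=f(\sqrt2x)=\sum_{k\ge0}a_kH_k(x)$. Since $|u'|\le\sqrt2L$, and since the density of $\sqrt2Z$ is at least $\varphi/\sqrt2$,
$$\sum_{k\ge1}ka_k^2\le2L^2,\qquad V:=\sum_{k\ge1}a_k^2=\E\big[(f(\sqrt2Z)-a_0)^2\big]\ge\frac{\E[(f(Z)-a_0)^2]}{\sqrt2}\ge\frac1{\sqrt2}.$$
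The standard Gaussian $X=(\mu+Z)/\sqrt2$ has correlation $1/\sqrt2$ with $\mu$, so
$$F_1(\mu)=\frac1{\sqrt2}\,\E[u'(X)\mid\mu]=\sum_{k\ge1}\sqrt k\,2^{-k/2}a_kH_{k-1}(\mu).$$
Jensen's inequality for $k\mapsto2^{-k}$, with weights $a_k^2/V$, now gives
$$\E[F_1(\mu)^2]\ge\sum_{k\ge1}2^{-k}a_k^2\ge V\,2^{-2L^2/V}\ge2^{-4L^2}\ge e^{-3L^2}.$$
As $|F_1|\le L$, the event $|\mu|>3L$ contributes at most $L^2e^{-9L^2/2}\le\frac12e^{-3L^2}$ to this expectation. Hence $\max_{[-3L,3L]}F_1^2\ge\frac12e^{-3L^2}\ge e^{-4L^2}$.
\end{proof}

\subsection{General estimates}\label{app:general}
Interpolation turns this single value into a small-ball estimate.

\begin{lemma}\label{lem:interp}
Let $n\ge1$ be an integer, $R\ge3L$ and $h,\lambda>0$. If
\begin{equation}\label{eq:condition}
n\lambda\Big(\frac{2R}{h}\Big)^{n-1}+\frac{(2R)^n}{n!}\max_{[-R,R]}|F_1^{(n)}|<e^{-2L^2},
\end{equation}
then $\pr(|F_1(\mu)|\le\lambda)\le nh+e^{-R^2/2}$.
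\end{lemma}
\begin{proof}
Let $S=\{x\in[-R,R]:|F_1(x)|\le\lambda\}$, and suppose that $S$ contains points $x_1,\dots,x_n$ at mutual distances at least $h$. With $x_0$ from Lemma~\ref{lem:point}, Lagrange's formula with remainder gives $\xi\in[-R,R]$ such that
$$F_1(x_0)=\sum_{j=1}^nF_1(x_j)\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{x_0-x_i}{x_j-x_i}+\frac{F_1^{(n)}(\xi)}{n!}\prod_{i=1}^n(x_0-x_i).$$
So $|F_1(x_0)|$ is at most the left-hand side of~\eqref{eq:condition}, which contradicts Lemma~\ref{lem:point}.

A maximal $h$-separated subset of $S$ therefore has fewer than $n$ points, and the intervals of radius $h$ around them cover $S$. Since $\varphi\le\frac12$, we get $\pr(\mu\in S)\le nh$. It remains to add $\pr(|\mu|>R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\log(1/\lambda)^{1/2}\ge150L^2$, and choose
$$n=\lfloor t\rfloor\ge144L^2,\qquad R=\sqrt n/4\ge3L,\qquad h=e^{-n/2}.$$
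Then $\lambda\le e^{-n^2}$ and $2R/h\le e^n$. By Lemma~\ref{lem:deriv} and $n!\ge(n/e)^n$, the left-hand side of~\eqref{eq:condition} is at most
$$ne^{-n}+L\big(\sqrt e/2\big)^n\le2Le^{-n/6}\le2Le^{-24L^2}<e^{-2L^2}.$$
Lemma~\ref{lem:interp} applies, and since $t\ge150$,
\[\pr(|F_1(\mu)|\le\lambda)\le ne^{-n/2}+e^{-n/32}\le2e^{-(t-1)/32}<e^{-t/40}.\qedhere\]
\end{proof}

\subsection{Coefficients of exponential growth}
Exponential growth improves the derivative bound, which lets us take $R$ of order $n$.

\begin{proof}[Proof of Proposition~\ref{prop:type}]
Put $\kappa=e^{-2b}/4$, and choose $n=\lfloor\log(1/\lambda)^{1/3}\rfloor$, $R=\kappa n$ and $h=e^{-n^2/2}$. Cauchy's estimate on circles of radius $n$ gives $|F_1^{(n)}|/n!\le Be^{2bn}n^{-n}$ on $[-R,R]$. Also $\lambda\le e^{-n^3}$ and $2R/h\le e^{n^2}$. The left-hand side of~\eqref{eq:condition} is thus at most $ne^{-n^2}+B2^{-n}$. Once $n$ is large in terms of $L$, $B$ and $b$, Lemma~\ref{lem:interp} gives
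\[\pr(|F_1(\mu)|\le\lambda)\le ne^{-n^2/2}+e^{-\kappa^2n^2/2}\le\exp\Big(-\frac{\kappa^2}{4}\log(1/\lambda)^{2/3}\Big).\qedhere\]
\end{proof}

\subsection{Optimality of the exponent}
We construct a link for which $F_1$ has a zero of order $n$ at $9\sqrt n$, for infinitely many $n$. We write down the coefficient first and recover the link from it.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{The coefficient.} Define
$$P(z)=\prod_{j\ge0}\Big(1-\Big(\frac{z}{9\cdot2^j}\Big)^4\Big)^{4^j},\qquad G(z)=e^{-z^2/4}P(z).$$
The product converges locally uniformly because $\sum_j4^j16^{-j}<\infty$. So $G$ is entire, even and real on $\bR$, and $G(0)=1$.

For $z\neq0$ put $s_j=4^{-j}|z|^2/81$. We have $\log(1+s^2)\le\min(s^2,4\sqrt s)$, where the second bound follows from $1+s^2\le(1+\sqrt s)^4$. Summing one geometric series over $s_j\le1$ and another over $s_j>1$,
$$\log|P(z)|\le\sum_{j\ge0}4^j\log(1+s_j^2)\le\frac{|z|^2}{81}\sum_{j\ge0}\min\big(s_j,4s_j^{-1/2}\big)\le\frac{|z|^2}{81}\Big(\frac43+8\Big)\le\frac{|z|^2}{8}.$$
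Consequently, for real $x$ and $y$,
\begin{equation}\label{eq:G}
|G(x+iy)|\le e^{-x^2/8+3y^2/8}.
\end{equation}

\textbf{The link.} Let $g(z)=\E[G(z+iZ')]$. Since $\frac38<\frac12$, the bound~\eqref{eq:G} gives an integrable majorant, locally uniformly in $z$, so $g$ is entire. By the symmetry of $Z'$, it is even and real on $\bR$. For real $x$,
$$|g(x)|\le e^{-x^2/8}\,\E\big[e^{3Z^2/8}\big]=2e^{-x^2/8}.$$
The law of $Z+iZ'$ is rotation invariant. Hence Fubini's theorem, justified by~\eqref{eq:G}, and the mean value property give
\begin{equation}\label{eq:invert}
\E[g(x+Z)]=\E[G(x+Z+iZ')]=G(x).
\end{equation}
In particular $g\not\equiv0$. Set $f(x)=A\int_0^xg$, with $A>0$ chosen so that $\E[f(Z)^2]=1$. Then $f$ is odd, hence centered, and it satisfies Assumption~\ref{ass:f} with $L=\max(1,2A)$. By~\eqref{eq:F} and~\eqref{eq:invert}, $F_1=AG$.

The entire function $g$ is non-zero and decays along $\bR$, so it is not constant. Thus $f''=Ag'$ is non-zero at some $x_*\in[-1,1]$. For suitable $\beta,\delta>0$, the function $f''$ has constant sign and $|f''|\ge\beta$ on $[x_*-\delta,x_*+\delta]$. This gives~\eqref{eq:nonlinear} with $\varepsilon=\beta\delta$.

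\textbf{The small-ball probability.} Let $n=4^j$, with $j\ge1$ so large that $n!\ge L^2$. Put $r=9\cdot2^j=9\sqrt n$ and $\lambda_j=e^{-n^2}$. The function $F_1=AG$ vanishes to order $n$ at $r$. By Taylor's theorem and Lemma~\ref{lem:deriv},
$$|F_1(x)|\le\frac{L}{\sqrt{n!}}\,|x-r|^n\le\lambda_j\qquad\text{for }x\in[r-e^{-n},r].$$
On this interval $\varphi\ge\varphi(r)$, and so
\[\pr(|F_1(\mu)|\le\lambda_j)\ge\frac{e^{-n}e^{-81n/2}}{\sqrt{2\pi}}\ge e^{-42n}=\exp\left(-42\log(1/\lambda_j)^{1/2}\right).\qedhere\]
\end{proof}

\section{Algorithmic results}\label{app:learn}
\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Write $\tilde x=x_1-\alpha$, $Z=\langle w^*,\tilde x\rangle$ and $\mu=\langle w^*,\alpha\rangle$. The component of $\tilde x$ orthogonal to $w^*$ is centered and independent of $(y_1,\alpha)$, so $\E[y_1\tilde x\mid\alpha]=F_1(\mu)w^*$. Assumption~\ref{ass:f} implies $|f(x)|\le L\,\E|x-Z'|\le L(|x|+1)$. Using $\E[Z^2\|\tilde x\|^2]=d+2$,
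$$\E\|v-F_1(\mu)w^*\|^2\le\frac1m\,\E\Big[\big(3L^2(\mu^2+Z^2+1)+\sigma^2\big)\|\tilde x\|^2\Big]\le\frac{(15L^2+\sigma^2)d}{m}.$$
By Theorem~\ref{thm:main}, there is $\lambda=\lambda(L,p)>0$ with $\pr(|F_1(\mu)|\le\lambda)\le p/2$. Take $C=2(15L^2+\sigma^2)/(p\lambda^2)$. Markov's inequality shows that, with probability at least $1-p$,
$$\|v-F_1(\mu)w^*\|^2<\tau\lambda^2<\tau F_1(\mu)^2.$$
On this event $v\ne0$, and the distance from $w^*$ to the line spanned by $v$ is less than $\sqrt\tau$, which is the claim.
\end{proof}

\end{document}
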